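# WHICH SPLITTINGS CAN BE COUPLED? THE EXACT LIMITS OF TWO CONVERGENCE THEOREMS FOR THE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang's symmetry and norm-contraction theorems concern a matrix with two diagonal blocks and a skew-symmetric coupling that is kept in the subproblems. Both allow only the first block to be split. We determine exactly which second blocks can be admitted, in the sense that the steps of the first block vanish along every bounded sequence of iterates, whatever the coupling. To be admissible against all regular splittings of symmetric matrices, the second block must be symmetric, be undamped, and satisfy a matrix inequality. For a positive definite block, the inequality says that a numerical radius is at most 1/2. These conditions are sufficient. If any of them fails, the method cycles with the Gauss-Seidel splitting of a suitable positive definite first block. Pang's two theorems, the second in the Euclidean norm, turn out to be the ends of a one-parameter family, and we find the exact limit of every member. Finally, for the PIES algorithm with regularly split symmetric blocks, we show that a harmonic mean of two eigenvalues gives the threshold for convergence of bounded sequences under all couplings.

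**Key Words.** Linear complementarity problem, matrix splittings, bisymmetric matrices, numerical radius, cycling.

## 1. INTRODUCTION

In [11], Pang studied a basic algorithm for the linear complementarity problem by four approaches. Two of them apply to a matrix with diagonal blocks $M_1,M_2$ and a skew-symmetric coupling of arbitrary size. The *symmetry theorem* [11, Theorem 1] admits any regular splitting of a symmetric $M_1$. It requires $M_2=0$ and forbids damping of the second group of variables. The *norm-contraction theorem* [11, Theorem 2] asks more of the splitting of $M_1$ and admits a positive semi-definite $M_2$, which is again left unsplit. Pang describes the passage from one to the other as a trade of symmetry for definiteness.

Our purpose is to find how far the restrictions on the second block can be relaxed. We assign *types* $t\in[0,1]$ to blocks. The first block is strictly of type $0$ in the symmetry theorem, and strictly of type $1/2$ in the Euclidean norm-contraction theorem. We show that for each $t\in[0,1/2]$,

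> the second blocks that can be coupled with every block strictly of type $t$ are exactly those of type $1-t$.

Here "can be coupled" means that the steps of the first block tend to zero along all bounded sequences. Under a strictness condition on the second block, which Pang's blocks satisfy, the first block of such a sequence converges geometrically.

The main part of the result is necessity. For each individual second block that is not of type $1-t$, we construct a periodic sequence of iterates. When $t=0$, the first block in this construction is point successive overrelaxation (SOR) for a positive definite matrix, with any prescribed relaxation parameter in $(0,2)$.

We should relate this to earlier work. The symmetry approach goes back to Cea and Glowinski [2] and Mangasarian [10], and the norm-contraction approach to Ahn [1]; see also [4, Chapter 5]. Luo and Tseng [9] proved geometric convergence for symmetric affine variational inequalities, which covers the undamped case $M_2=0$. We borrow their use of an error bound. Kong and Monteiro [8] give a sufficient condition for a damped multiplier update combined with a full proximal step. Chen, He, Ye and Yuan [3] showed that one Gauss-Seidel sweep per multiplier update can diverge.

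Several ideas come from other fields. Our monitoring function is a discrete relative of the family of Lyapunov functions of Seung, Richardson, Lagarias and Hopfield [12], and we use complementarity in the manner of Zames and Falb [14]. The pairing of types $0$ and $1$ resembles that of negative imaginary systems with their step-advanced counterparts [13]. Converse stability theorems for linear systems appear in [6, 7]. There the destabilizing partner is chosen from a broad class of dynamical systems. Here it has to be a one-step matrix splitting of a prescribed kind, and the damped second block is nonlinear.

Section 2 defines the types. Section 3 proves sufficiency and Section 4 necessity. Section 5 treats the PIES algorithm, and Section 6 contains some closing remarks.

## 2. THE BASIC ALGORITHM AND THE TYPE OF A BLOCK

The problem $(q,M)$ asks for $z\ge0$ with $q+Mz\ge0$ and $z^T(q+Mz)=0$. Let $M=B+C$, and let $E$ be diagonal with $0\le E_{ll}<1$. We call $E$ the *damping*. A sequence is *generated by the basic algorithm* if $z^0\ge0$ and, for $k\ge1$,

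$$w^k=q+Cz^{k-1}+Bz^k\ge0,\qquad z^k\ge Ez^{k-1},\qquad (w^k)^T(z^k-Ez^{k-1})=0. \tag{1}$$

Throughout, $z^k=(x^k,y^k)$, $w^k=(u^k,v^k)$, $q=(q_1,q_2)$ and

$$B=\begin{pmatrix}B_1&U\\-U^T&B_2\end{pmatrix},\qquad C=\begin{pmatrix}C_1&0\\0&C_2\end{pmatrix},\qquad E=\begin{pmatrix}E_1&0\\0&E_2\end{pmatrix}.$$

We call $(B_j,C_j,E_j)$ a *block* and put $M_j=B_j+C_j$. For a block $(B_0,C_0,E_0)$, a number $t\in[0,1]$ and a complex $\zeta$ with $|\zeta|=1$, define the Hermitian matrix

$$H_t(\zeta)=\tfrac12(M_0+M_0^T)-(1-t)(C_0+C_0^T)+t(\bar\zeta C_0+\zeta C_0^T).$$

The block is *of type $t$* if

(2.1) $M_0$ is symmetric, or $t=1/2$;

(2.2) $H_t(\zeta)\succeq0$ for all $|\zeta|=1$;

(2.3) $tE_0\le(1-t)I$.

It is *strict on the index set $J$* if, in addition, $C_0$ and $E_0$ vanish outside $J\times J$, and there is $\varepsilon>0$ with $\eta^*H_t(\zeta)\eta\ge\varepsilon|\eta_J|^2$ for all $\zeta$ and all complex $\eta$. It is *strictly of type $t$* if this holds with $J$ the whole index set.

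Let $r(A)=\max_{|\eta|=1}|\eta^*A\eta|$ be the numerical radius. Three cases deserve notice.

* Strictly of type $0$ means that $M_0$ is symmetric and the splitting is *regular*, that is, $B_0-C_0$ is positive definite. The damping is arbitrary.
* Strictly of type $1/2$ means that $V=\frac12(B_0+B_0^T)\succ0$ and $r(V^{-1/2}C_0V^{-1/2})<1$. This is implied by Pang's Euclidean norm condition.
* Type $1$ means that $M_0$ is symmetric, $E_0=0$, and $M_0+\bar\zeta C_0+\zeta C_0^T\succeq0$ for all $|\zeta|=1$. If $M_0\succ0$, the inequality reads $r(M_0^{-1/2}C_0M_0^{-1/2})\le1/2$.

## 3. A FAMILY OF CONVERGENCE THEOREMS

**Theorem 1.** Let $t\in[0,1]$. Let the first block be strictly of type $t$ and the second of type $1-t$. Let $U$ and $q$ be arbitrary, and let $\{z^k\}$ be generated by the basic algorithm.

(a) If $\{z^k\}$ is bounded, then $\sum|x^k-x^{k-1}|^2<\infty$.

(b) If $\{z^k\}$ is bounded and the second block is strict on $J$, then $x^k$ and $y^k_J$ converge geometrically, and every accumulation point solves $(q,M)$.

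(c) The sequence is bounded if $t\le1/2$, the second block is strict on $J$, and

(3.1) some $\hat x\ge0$ satisfies $(q_2-U^T\hat x)_l>0$ for all $l\notin J$;

(3.2) either $t=1/2$, or $f(x)=q_1^Tx+\frac12x^TM_1x$ has bounded level sets in the nonnegative orthant.

Pang's second blocks are strict on the empty set, and his condition (3.4) implies our (3.1) and (3.2). Thus $t=0$ and $t=1/2$ give back the conclusions that he draws under his conditions (3.4) and (4.5), the latter for $p=2$.

**Proof of Theorem 1.** Put $s=1-t$, $d^k=x^k-x^{k-1}$ and $g^k=y^k-y^{k-1}$. Define

$$L(z)=f(x)+x^TUy-q_2^Ty-\tfrac12y^TM_2y,$$

$$Q_1(a,b)=\tfrac12b^TM_1b-s\,b^TC_1b+t\,b^TC_1a,\qquad Q_2(a,b)=\tfrac12b^TM_2b-t\,b^TC_2b+s\,b^TC_2a.$$

By Parseval's identity, a square-summable two-sided sequence with transform $\hat a(\theta)=\sum a^je^{-ij\theta}$ satisfies

$$\sum_jQ_1(a^j,a^{j+1})=\frac1{4\pi}\int_0^{2\pi}\hat a^*H_t(e^{i\theta})\hat a\,d\theta. \tag{2}$$

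The same holds for $Q_2$, with the matrix $H_s$ of the second block.

Write $(\alpha,\beta)=q+Mz$, so that $\alpha^k=u^k+C_1d^k$ and $\beta^k=v^k+C_2g^k$. If $t\ne1/2$, both $M_j$ are symmetric, and any two points satisfy

$$L(z')-L(z)=\tfrac12(\alpha'+\alpha)^T(x'-x)-\tfrac12(\beta'+\beta)^T(y'-y). \tag{3}$$

Hence, for every $t$,

$$(s\alpha^{k+1}-t\alpha^k)^Td^{k+1}+(t\beta^{k+1}-s\beta^k)^Tg^{k+1}=(s-t)\big(L(z^{k+1})-L(z^k)\big)+\tfrac12(d^{k+1})^TM_1d^{k+1}+\tfrac12(g^{k+1})^TM_2g^{k+1}.$$

We monitor the algorithm by

$$\Psi_k=(s-t)L(z^k)-s(u^k)^Td^k-t(v^k)^Tg^k.$$

Substituting for $\alpha$ and $\beta$ in the preceding identity gives

$$\Psi_{k+1}-\Psi_k+Q_1(d^k,d^{k+1})+Q_2(g^k,g^{k+1})=(u^k)^T(sd^k-td^{k+1})+(v^k)^T(tg^k-sg^{k+1}).$$

Suppose $u^k_l>0$, and let $e=(E_1)_{ll}$. Then $x^k_l=ex^{k-1}_l$ and $x_l^{k+1}\ge ex_l^k$. By (2.3),

$$(sx^{k-1}-tx^k)_l\ge0,\qquad (sd^k-td^{k+1})_l\le-(1-e)(sx^{k-1}-tx^k)_l.$$

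The same applies to the second block with $s$ and $t$ exchanged. Therefore

$$\tau_k=(u^k)^T(sx^{k-1}-tx^k)+(v^k)^T(ty^{k-1}-sy^k)$$

is a sum of two nonnegative terms, and with $\delta=1-\max E_{ll}$,

$$\Psi_{k+1}+Q_1(d^k,d^{k+1})+Q_2(g^k,g^{k+1})+\delta\tau_k\le\Psi_k. \tag{4}$$

Sum (4) from $k$ to $K-1$. Apply (2) to $d^{k+1},\dots,d^K$ and to $g^{k+1},\dots,g^K$, each extended by zeros. The only terms not covered by (2) are $t(d^{k+1})^TC_1d^k$ and $s(g^{k+1})^TC_2g^k$. Taking $k=1$ proves (a).

If the second block is strict on $J$, put $\rho_k^2=|d^k|^2+|g_J^k|^2$. The two uncovered terms are $O(\rho_k\rho_{k+1})$. So there are constants $c,c'>0$ with

$$\Psi_K+c\sum_{j=k+1}^K\rho_j^2+\delta\sum_{j=k}^{K-1}\tau_j\le\Psi_k+c'\rho_k^2\qquad(K>k). \tag{5}$$

Let $I_k=\{l:w_l^k>0\}$. For $l\in I_k$ we have $(1-E_{ll})z_l^k=E_{ll}(z_l^{k-1}-z_l^k)$. Thus

$$z^k_l=O(\rho_k)\quad(l\in I_k),\qquad q+Mz^k=w^k+O(\rho_k). \tag{6}$$

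*Part (b).* By (5), $\sum(\rho_k^2+\tau_k)<\infty$ and $\Psi_k$ has a limit $\Psi^*$. For an index set $I$, let $S(I)$ be the set of solutions of

$$z\ge0,\qquad q+Mz\ge0,\qquad z_l=0\ \ (l\in I),\qquad (q+Mz)_l=0\ \ (l\notin I).$$

Its points solve $(q,M)$. By (6), each accumulation point lies in some $S(I)$, and $S(I_k)$ is nonempty for large $k$. Hoffman's lemma [5] bounds the distance to the solution set of a consistent linear system by a constant times the violation. It gives $\bar z^k\in S(I_k)$ with $|z^k-\bar z^k|=O(\rho_k)$.

If $t\ne1/2$, formula (3) shows that $L$ is constant on each $S(I)$. Since $(u^k)^T\bar x^k=(v^k)^T\bar y^k=0$, it also gives

$$L(z^k)-L(\bar z^k)=(u^k)^Tx^k-(v^k)^Ty^k+O(\rho_k^2).$$

Consequently

$$\Psi_k=(s-t)L(\bar z^k)+\tau_k+O(\rho_k^2).$$

This holds for $t=1/2$ as well, because then $\Psi_k=\tau_k$. The first term on the right takes finitely many values, so it equals $\Psi^*$ for large $k$. Put $R_k=\sum_{j\ge k}(\rho_j^2+\tau_j)$. Letting $K\to\infty$ in (5), we get $R_{k+1}\le c''(R_k-R_{k+1})$ for large $k$. Hence $R_k$ and $\rho_k$ decay geometrically.

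*Part (c).* We first show that $x^k$ and $y_J^k$ are bounded and that $\rho_k\to0$. If $t=1/2$, then $\Psi_k=\tau_k\ge0$, and (5) yields the last inequality for $R_k$ without any boundedness assumption.

Let $t<1/2$ and $\kappa=t/s$. Continue $g^2,\dots,g^K$ by the terms $-(1-\kappa)\kappa^jy^K$, $j\ge0$. This increases the sum of the $Q_2$ by

$$T=(s-t)\big(\tfrac12(y^K)^TM_2y^K-(y^K)^TC_2g^K\big).$$

Since $L(z)=f(x)+\frac12y^TM_2y-y^T\beta$, we have

$$\Psi_K=(s-t)f(x^K)+T+(v^K)^T(ty^{K-1}-sy^K)-s(u^K)^Td^K\ge(s-t)f(x^K)+T.$$

Sum (4) from $1$ to $K-1$ and apply (2) to the continued sequence. For some $c>0$, the quantity

$$(s-t)f(x^K)+c\Big(|y_J^K|^2+\sum_{j=2}^K\rho_j^2\Big)$$

is then bounded above. The claim follows from (3.2).

Now suppose that, along a subsequence, $|y^k|\to\infty$, $y^k/|y^k|\to\hat y$ and $x^k\to x^*$. Then $\hat y\ge0$ and $\hat y_J=0$. Dividing $u^k\ge0$ by $|y^k|$ gives $U\hat y\ge0$. By (6), $(x^k)^Tu^k$ and $(y^k)^Tv^k$ are $o(|y^k|)$. The first estimate gives $(x^*)^TU\hat y=0$. Condition (2.2) with $\operatorname{Re}\zeta=t/s$ shows that $y^TM_2y\ge0$ for real $y$. So the second estimate gives $\hat y^T(q_2-U^Tx^*)\le0$. It follows that $\hat y^T(q_2-U^T\hat x)\le0$, contrary to (3.1). ∎

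## 4. THE CYCLING EXAMPLES

The following is our main result.

**Theorem 2.** Let $t\in[0,1/2]$, and let a second block be given that is not of type $1-t$. Then there exist a first block strictly of type $t$ with $E_1=0$, a matrix $U$, a vector $q$, and a periodic sequence generated by the basic algorithm such that $x^k$ is not constant and some $z^k$ does not solve $(q,M)$. The first block can be chosen as follows.

(4.1) If $t=0$, it is the point SOR splitting of a symmetric positive definite matrix, with any prescribed $\omega\in(0,2)$.

(4.2) If $0<t<1/2$, then $M_1$ is symmetric and strictly copositive, and $B_1$ is a P-matrix.

(4.3) If $t=1/2$, then $B_1=I$ and $\|C_1\|_2<1$.

If $t\in\{0,1/2\}$ and $B_2$ is positive semi-definite, each subproblem along the cycle has only one solution.

Together with Theorem 1(a), this gives the characterization announced earlier.

**Corollary.** Let $t\in[0,1/2]$. A second block is of type $1-t$ if and only if $x^k-x^{k-1}\to0$ along every bounded generated sequence, for every first block strictly of type $t$ and all $U$ and $q$.

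Before the proof, we note three consequences for $t=0$. Each holds with the Gauss-Seidel splitting of a suitable positive definite matrix as first block.

* Any positive damping of a single multiplier causes cycling on some strictly convex quadratic program. This is the case $B_2=C_2=0$, $E_2=e>0$. The example constructed below meets every other hypothesis of the symmetry theorem.
* Any asymmetry of $M_2$, however small, causes cycling, even if $M_2$ is not split.
* A proximal term, $B_2=M_2+R$ and $C_2=-R$ with $R$ symmetric positive semi-definite, is admissible for symmetric $M_2$ and $E_2=0$ exactly when $2R\preceq M_2$. Thus slowing the second block too much causes cycling.

We need some notation. Let $\theta\in(0,\pi)$ and $\zeta=e^{i\theta}$. Put

$$P_j=B_j+\bar\zeta C_j,\qquad m_t=(1-\cos\theta)+i(1-2t)\sin\theta,\qquad \sigma=(1-2t)(1+\cos\theta)+i\sin\theta.$$

Define an open convex cone of complex numbers by

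$$\Sigma=\{\gamma:\operatorname{Re}m_0\gamma>0,\ \operatorname{Re}m_t\gamma>0\}\quad(t<1/2),\qquad \Sigma=\{\gamma:\operatorname{Re}\gamma>0\}\quad(t=1/2).$$

It contains the positive reals, and it is a half-plane for $t=0$ and $t=1/2$. For $0<t<1/2$ its edges are spanned by $1+\zeta$ and $-\sigma$, because

$$\operatorname{Re}m_0(1+\zeta)=\operatorname{Re}m_t\sigma=0,\qquad \operatorname{Re}m_t(1+\zeta)=-\operatorname{Re}m_0\sigma=2t\sin^2\theta.$$

Our first lemma supplies the first blocks.

**Lemma 1.** Every $\gamma\in\Sigma$ equals $a^TP_1^{-1}a$ for some real vector $a$ and some block that is strictly of type $t$, is of the kind listed in (4.1)–(4.3), and has $P_1$ invertible.

**Proof.** The numbers so represented form a convex cone, since we may scale $a$ and take direct sums. A convex set contains the interior of its closure. So it suffices to show that the closure of this cone contains $\Sigma$.

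*The case $t=1/2$.* Take $B_1=I_2$ and $a=(1,0)^T$. Let $-C_1$ be the real matrix of multiplication by $\lambda=\zeta(1-\varepsilon/\gamma)$. For small $\varepsilon>0$ we have $|\lambda|<1$, and as $\varepsilon\to0$,

$$2\varepsilon\,a^TP_1^{-1}a=\frac{\varepsilon}{1-\bar\zeta\lambda}+\frac{\varepsilon}{1-\bar\zeta\bar\lambda}\longrightarrow\gamma.$$

*The case $0<t<1/2$.* The scalar block $B_1=1+\varepsilon$, $C_1=1$ is strictly of type $t$. As $\varepsilon\to0$ it gives $1/(1+\bar\zeta)$, a positive multiple of $1+\zeta$. Next take

$$B_1=\begin{pmatrix}t+\varepsilon&-t\\1-t&t+\varepsilon\end{pmatrix},\qquad C_1=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad a=\begin{pmatrix}1\\-1\end{pmatrix}.$$

Here $M_1$ is symmetric with positive entries, and $B_1$ is a P-matrix. The matrix $H_t$ has diagonal entries $t+\varepsilon$ and off-diagonal entries of modulus $t$, so it is positive definite. As $\varepsilon\to0$,

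$$a^TP_1^{-1}a\longrightarrow\frac{1+\bar\zeta}{t-(1-t)\bar\zeta}=\frac{-\sigma}{|t-(1-t)\bar\zeta|^2}.$$

Both edges of $\Sigma$ therefore lie in the closure.

*The case $t=0$.* For $\kappa\in[0,1]$, let $A$ be the circulant of order $N$ with entries

$$A_{lj}=\mu_{l-j},\qquad \mu_h=\kappa+(1-\kappa)\cos(2\pi h/N).$$

It is positive semi-definite with unit diagonal. Write $A=I+F+F^T$ with $F$ strictly lower triangular. Its SOR splitting has $H_0=(2/\omega-1)I$ and

$$P_1=I+F+\bar\zeta F^T+(1/\omega-1)m_0I.$$

Let $\varphi_j=(\theta+2\pi j)/N$, and let $j$ range over the $N$ integers with $-\pi<\varphi_j\le\pi$. The vectors $N^{-1/2}(e^{il\varphi_j})_{l=1}^N$ are orthonormal. Since $e^{iN\varphi_j}=\zeta$, they are eigenvectors of $I+F+\bar\zeta F^T$, with eigenvalues $\sum_{h=0}^{N-1}\mu_he^{-ih\varphi_j}$. Summing the geometric series, we find that $P_1$ has eigenvalues $m_0(\lambda-iX_j)$, where $\lambda=1/\omega-1/2>0$ and

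$$X_j=\frac\kappa2\cot\frac{\varphi_j}2+\frac{1-\kappa}4\Big(\cot\frac{\varphi_{j-1}}2+\cot\frac{\varphi_{j+1}}2\Big).$$

With $a=N^{-1/2}(1,\dots,1)^T$ we obtain

$$m_0\,a^TP_1^{-1}a=\sum_j\frac{|1-\zeta|^2}{N^2|1-e^{i\varphi_j}|^2}\cdot\frac1{\lambda-iX_j}. \tag{7}$$

Fix $j$ and put $\psi=\theta+2\pi j$. As $N\to\infty$, uniformly in $\kappa$,

$$\frac{X_j}N\longrightarrow\frac{\psi^2-4\pi^2\kappa}{\psi(\psi^2-4\pi^2)}.$$

For $j=0$ the limit is negative at $\kappa=0$ and positive at $\kappa=1$. Given a real $\chi$, we can therefore choose $\kappa=\kappa_N$ with $X_0=\chi$ for all large $N$. Then $4\pi^2\kappa_N\to\theta^2$. For each $j\ne0$ we have $\psi^2\ne\theta^2$, and hence $|X_j|\to\infty$.

The $j$-th term of (7) is $O((\theta+2\pi j)^{-2})$ uniformly in $N$. By dominated convergence, (7) tends to $|1-\zeta|^2\theta^{-2}/(\lambda-i\chi)$. As $\chi$ varies, these limits take every direction in the open right half-plane. Finally, $A$ is a limit of the positive definite matrices $(1-\varepsilon)A+\varepsilon I$. ∎

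For complex vectors $\eta\ne0$ and $b$, call $(\theta,\eta,b)$ *realizable* if there are $h_1,h_2\in\Sigma$ with

$$\eta^*b=h_1+h_2,\qquad |\eta^Tb|<|h_1|+|h_2|. \tag{8}$$

For fixed $\eta$ this is an open condition on $(\theta,b)$. It reduces to $\eta^*b\in\Sigma$ in two cases. If $\Sigma$ is a half-plane, the $h_j$ can be made arbitrarily large. If $\eta$ is a multiple of a real vector, then $|\eta^Tb|=|\eta^*b|$ and any non-parallel $h_1,h_2$ will do.

**Lemma 2.** If $(\theta,\eta,b)$ is realizable, there are finitely many nonreal $\gamma_j\in\Sigma$, and real vectors $r_j$ spanning the whole space, with $\sum_j\gamma_jr_jr_j^T\eta=b$.

**Proof.** We construct a complex symmetric matrix $\Gamma$ with $\Gamma\eta=b$ and $p^T\Gamma p\in\Sigma$ for all real $p\ne0$. We first define its bilinear form on the real span $W$ of $\operatorname{Re}\eta$ and $\operatorname{Im}\eta$.

If $\dim W=1$, multiply $\eta$ and $b$ by a common scalar to make $\eta$ real, and put $\eta^T\Gamma\eta=\eta^Tb\in\Sigma$. If $\dim W=2$, use (8) to write $\eta^Tb=\kappa_1h_1+\kappa_2h_2$ with complex $\kappa_j$, $|\kappa_j|<1$. Put

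$$\eta^T\Gamma\eta=\eta^Tb,\qquad \bar\eta^T\Gamma\eta=\eta^*b,\qquad \bar\eta^T\Gamma\bar\eta=\bar\kappa_1h_1+\bar\kappa_2h_2.$$

A nonzero $p\in W$ has the form $\lambda\eta+\bar\lambda\bar\eta$, and

$$p^T\Gamma p=2\sum_jh_j\big(|\lambda|^2+\operatorname{Re}\kappa_j\lambda^2\big)\in\Sigma.$$

On $W^\perp\times W$, choose any bilinear form with $p^T\Gamma\eta=p^Tb$ for $p\in W^\perp$. On $W^\perp\times W^\perp$, take a large positive multiple of the scalar product. Each inequality defining $\Sigma$ has the form $\operatorname{Re}m\gamma>0$ with $\operatorname{Re}m>0$. So a large enough multiple makes the corresponding real matrices $\operatorname{Re}(m\Gamma)$ positive definite, as required.

For one such $m$, diagonalize $\operatorname{Re}(m\Gamma)$ and $\operatorname{Im}(m\Gamma)$ by a single real congruence. Then $\Gamma=\sum\gamma_jr_jr_j^T$ for a real basis $\{r_j\}$. Evaluation on the dual basis shows that $\gamma_j\in\Sigma$. Any real $\gamma_j$ can be split into two nonreal elements of $\Sigma$. ∎

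The last lemma turns each violated condition into a periodic motion of the second block.

**Lemma 3.** Suppose the second block is not of type $s=1-t$. Then there are a rational multiple $\theta\in(0,\pi)$ of $\pi$ and nonnegative sequences

$$y^k=y^\circ+\operatorname{Re}(\eta\zeta^k),\qquad v^k=v^\circ+\operatorname{Re}(\nu\zeta^k)$$

such that $y^k\ge E_2y^{k-1}$ and $(v^k)^T(y^k-E_2y^{k-1})=0$ for all $k$, and $(\theta,\eta,b)$ is realizable for $b=\nu-P_2\eta$.

**Proof.** *Suppose (2.3) fails.* Then $e=(E_2)_{ll}$ satisfies $se>t$ for some $l$, and $t<1/2$. Take $\theta=2\pi/3$. For $k\equiv0,1,2\pmod 3$, let $y_l^k$ be $1,e,e^2$ and let $v_l^k$ be $0,\lambda,0$, where $\lambda>0$. Let all other components vanish. The complementarity conditions hold, and the sequences have the required form, with

$$\eta_l=\tfrac23(1+e\bar\zeta+e^2\bar\zeta^2),\qquad \nu_l=\tfrac23\lambda\bar\zeta.$$

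Direct calculation gives

$$\operatorname{Re}(m_t\eta^*\nu)=\tfrac23\lambda(1-e)(se-t)>0,\qquad \operatorname{Re}(m_0\eta^*\nu)=\tfrac23\lambda(1-e)e>0.$$

So $\eta^*b\in\Sigma$ for large $\lambda$. This suffices, because $\eta$ is a multiple of a real vector.

In the remaining cases we take $v^k=0$ and let $y^\circ$ be a large multiple of the vector of ones. It is then enough to make $(\theta,\eta,-P_2\eta)$ realizable for some $\theta\in(0,\pi)$, since by openness $\theta$ can be moved to a rational multiple of $\pi$.

*Suppose (2.1) fails.* Then $t<1/2$, and some $\eta$ has $\operatorname{Im}\eta^*M_2\eta>0$. For $b_0=-M_2\eta$, choose $h_1,h_2$ in the open lower half-plane with $h_1+h_2=\eta^*b_0$ and $|h_1|+|h_2|>|\eta^Tb_0|$. As $\theta\downarrow0$, we have $b\to b_0$, $m_0/\theta\to i$ and $m_t/\theta\to i(1-2t)$. Hence (8) holds for small $\theta$, with $\eta^*b-h_1$ in place of $h_2$.

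*Suppose (2.1) holds and (2.2) fails.* From now on $H$ refers to the second block. Since $P_2=M_2-(1-\bar\zeta)C_2$ and $m_t=(1-\zeta)(t-s\bar\zeta)$, we have

$$\operatorname{Re}(m_t\,\eta^*P_2\eta)=(1-\cos\theta)\,\eta^*H_{1-t}(\zeta)\eta. \tag{9}$$

By conjugation and continuity, $\eta^*H_s(\zeta)\eta<0$ for some $\eta$ and some $\theta\in(0,\pi)$. If $t=0$ or $t=1/2$, (9) gives $\eta^*b\in\Sigma$, and we are done.

Let $0<t<1/2$. Suppose first that $\eta^TH_s(\zeta)\eta<0$ for some *real* $\eta$ and some $|\zeta|=1$. With $\mu=\eta^TM_2\eta$ and $c=\eta^TC_2\eta$,

$$\eta^TH_{s'}(\zeta)\eta=\mu-2c+2s'c(1+\cos\theta)\qquad(s'=s\text{ or }1).$$

If $\mu<2c$, both expressions are negative for $\theta$ near $\pi$. Otherwise $c<0$, and the expression for $s'=1$ is at most that for $s'=s$. In either case both are negative at some $\theta\in(0,\pi)$. Then (9), used for $t$ and for $0$, gives $\eta^Tb\in\Sigma$.

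Finally, suppose that there is no such real vector. Let $-\varepsilon<0$ be the least eigenvalue of $H_s$ over the unit circle, attained at $\theta\in[0,\pi]$ with eigenvector $\eta$. Then $\eta$ is not a multiple of a real vector. Also $\theta\ne0,\pi$, because $H_s(\pm1)$ is real. Put

$$G(\varphi)=H_s(e^{i\varphi})+\varepsilon I\succeq0,\qquad c=\eta^*C_2\eta,\qquad c'=\eta^TC_2\eta.$$

Since $G(\theta)\eta=0$,

$$\eta^*G(\varphi)\eta=2s\operatorname{Re}\big((e^{-i\varphi}-\bar\zeta)c\big),\qquad \eta^TG(\varphi)\eta=2sc'(\cos\varphi-\cos\theta).$$

The first expression is nonnegative for all $\varphi$, which forces $c=-|c|\zeta$. The matrix $G(\pi)$ is real and positive semi-definite, so $|\eta^TG(\pi)\eta|\le\eta^*G(\pi)\eta$. This says that $|c'|\le|c|$.

Using $G(\theta)\eta=0$ again,

$$\eta^*(M_2+\varepsilon I)\eta=|c|(2s-2t\cos\theta),\qquad \eta^T(M_2+\varepsilon I)\eta=c'(2t-2s\cos\theta).$$

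It follows that

$$\eta^*b=-|c|\sigma+\varepsilon|\eta|^2,\qquad \eta^Tb=c'\sigma+\varepsilon\,\eta^T\eta.$$

Since $|\eta^T\eta|<|\eta|^2$, condition (8) holds with $h_1=-|c|\sigma+\varepsilon'$ and $h_2=\varepsilon|\eta|^2-\varepsilon'$ for small $\varepsilon'>0$. ∎

**Proof of Theorem 2.** Take $\theta,\eta,\nu,y^k,v^k$ from Lemma 3, and $\gamma_j,r_j$ from Lemma 2. Lemma 1 gives blocks $(B^{(j)},C^{(j)},0)$ and real vectors $a_j$ that represent the $\gamma_j$. Let the first block be their direct sum, and form $U$ by stacking the matrices $a_jr_j^T$. Then $U$ has full column rank and

$$U^TP_1^{-1}U\eta=\nu-P_2\eta.$$

Put $\xi=-P_1^{-1}U\eta$ and $x^k=x^\circ+\operatorname{Re}(\xi\zeta^k)$, with $x^\circ$ so large that all $x^k>0$. Put

$$q_1=-M_1x^\circ-Uy^\circ,\qquad q_2=v^\circ-M_2y^\circ+U^Tx^\circ.$$

Because $P_1\xi+U\eta=0$ and $P_2\eta-U^T\xi=\nu$, we have $q+Cz^{k-1}+Bz^k=(0,v^k)$. So the periodic sequence $\{z^k\}$ satisfies (1).

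We claim that $C_1\xi\ne0$. Choose $j$ with $r_j^T\eta\ne0$. The $j$-th part of $\xi$ is a nonzero multiple of $p=(B^{(j)}+\bar\zeta C^{(j)})^{-1}a_j$. If $C^{(j)}p=0$, then $p=(B^{(j)})^{-1}a_j$ is real, and so is $\gamma_j=a_j^Tp$. This contradiction proves the claim. Hence $x^k$ is not constant, and

$$q_1+M_1x^k+Uy^k=C_1(x^k-x^{k-1})$$

is nonzero for some $k$. As $x^k>0$, that $z^k$ does not solve $(q,M)$.

For the last assertion, note that $B_1$ is positive definite when $t\in\{0,1/2\}$. Two solutions of one subproblem satisfy $(z-z')^TB(z-z')\le0$, so $x=x'=x^k>0$. Then $u=u'=0$, whence $U(y-y')=0$ and $y=y'$. ∎

## 5. THE THRESHOLD FOR THE PIES ALGORITHM

In the PIES algorithm [1, 11], $E=0$ and $B_j$ is the positive diagonal part of $M_j$. For symmetric blocks the intermediate types give a threshold for each individual pair of blocks.

**Theorem 3.** Let $E=0$. For $j=1,2$, let $B_j$ and $C_j$ be symmetric, with $B_j\succ0$ and $B_j-C_j\succ0$. Let $\mu_j$ be the positive part of the largest eigenvalue of $-B_j^{-1}C_j$, and read $1/0$ as $\infty$.

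(a) If $1/\mu_1+1/\mu_2>2$, then for all $U$ and $q$ every bounded generated sequence converges geometrically to a solution. If also $M_1$ is strictly copositive and $M_2\succ0$, every generated sequence is bounded.

(b) If $1/\mu_1+1/\mu_2<2$, there are a matrix $U$ of rank one, a vector $q$, and a bounded generated sequence that does not converge.

Under these hypotheses Ahn's norm condition reads $\max(\mu_1,\mu_2)<1$. Theorem 3 replaces the maximum by the harmonic mean, and so admits an indefinite $M_1$.

**Proof of Theorem 3.** For the first block,

$$H_t(e^{i\theta})=B_1+(2t-1+2t\cos\theta)C_1,$$

and the coefficient of $C_1$ ranges over $[-1,4t-1]$. So the block is strictly of type $t$ whenever $4t<1+1/\mu_1$. Likewise the second block is strictly of type $1-t$ whenever $4(1-t)<1+1/\mu_2$. In case (a), some $t\in[0,1]$ satisfies both inequalities, and Theorem 1(b) applies.

If $M_2\succ0$, then $\mu_2<1$. We may then take $t=1/2$ when $\mu_1<1$, while $t<1/2$ is automatic when $\mu_1\ge1$. Theorem 1(c) gives boundedness.

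In case (b) we have $\mu_1\mu_2>1$. Put $a=(\mu_1\mu_2-1)^{1/2}$. Choose $\xi_j$ with $-C_j\xi_j=\mu_jB_j\xi_j$ and $\xi_j^TB_j\xi_j=1$, and let $U=aB_1\xi_1\xi_2^TB_2$. With $q=-Mz^\circ$, the points $z^k=z^\circ+(\alpha_k\xi_1,\beta_k\xi_2)$ give $w^k=0$ provided that

$$\alpha_k-\mu_1\alpha_{k-1}+a\beta_k=0,\qquad \beta_k-\mu_2\beta_{k-1}-a\alpha_k=0.$$

The characteristic equation is $\zeta+1/\zeta=1/\mu_1+1/\mu_2$. Its roots are nonreal and of modulus one. So the recursion has a bounded real solution that does not converge, and $z^k>0$ if $z^\circ$ is large. ∎

## 6. SOME CONCLUDING REMARKS

We have used the norm-contraction theorem only for $p=2$. It is stated in [11] for every $\ell_p$-norm, but it fails for all $p\ne2$. Let $p'$ be the conjugate exponent and $\xi=(2,1)^T/\sqrt5$, so that $\|\xi\|_p\|\xi\|_{p'}>1$. Choose $a$ and $b$ with

$$a^T\xi=b^T\xi=1,\qquad \|a\|_p=1/\|\xi\|_{p'},\qquad \|b\|_{p'}=1/\|\xi\|_p.$$

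Then $C=ab^T$ has $\|C\|_p<1$. Since $a-\xi$ is orthogonal to $\xi$, some skew-symmetric $K$ has $K\xi=a-\xi$. With $B=I+K$ we get $B\xi=C\xi=a$. For large $x^\circ$ and $q=-Mx^\circ$, the iterates $x^\circ+(-1)^k\xi$ form a cycle of two points, neither of which is a solution.

Some questions remain. The first block in Theorem 2 depends on the second, and we have not determined the least order that it needs. For $0<t<1/2$ we have not shown that the subproblems in the examples are uniquely solvable. The equality case of Theorem 3 is also left open. Finally, we have kept the coupling entirely in $B$, as Pang does. It would be useful to know the corresponding limits when the coupling is split too.
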